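# Strict Complementarity in Precision Matrix Estimation with Few Samples: Counterexamples and a Matching Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The support identification and rate results for the fast projected Newton-like (FPN) method for precision matrix estimation under total positivity ($\mathrm{MTP}_2$) assume strict complementarity, and the method's authors asked when this assumption holds. General genericity theorems apply when there are at least as many samples as variables. We treat every sample size, for the $\mathrm{MTP}_2$ problem and the graphical lasso, with fixed off-diagonal weights $\lambda_{ij}$, fixed diagonal weights $\mu_i$, and data that have a density. We prove that strict complementarity fails at a pair $\{u,v\}$ with probability zero if $\lambda_{uv}^2\ge\mu_u\mu_v$. This covers the original $\mathrm{MTP}_2$ formulation and both standard forms of the graphical lasso. The inequality cannot be weakened: for every sample size and every triple of weights that violates it, we construct an instance of one of the two problems that is degenerate on an open set of data. In our $\mathrm{MTP}_2$ example, FPN with its theoretical threshold converges from an open set of starting points without ever producing a zero entry. For the graphical lasso with uniform weights, equiangular lines give counterexamples at $\mu=3\lambda$, for all large sample sizes and suitable dimensions.

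## 1 Introduction

A Gaussian distribution is multivariate totally positive of order two ($\mathrm{MTP}_2$) when its precision matrix is an *M-matrix*. One attraction of this model is that the maximum likelihood estimator exists almost surely from two observations, whatever the number of variables [2, 3]. Cai, Cardoso, Palomar and Ying [1] designed the FPN method to compute a weighted $\ell_1$-penalized version of this estimator.

Their theorems on support identification and on the convergence rate require that every active sign constraint has a nonzero multiplier [1, Assumption 4.3]. They name this strict complementarity assumption as the limitation of their analysis and ask for verifiable conditions that imply it. The same assumption is used for the graphical lasso [4, 5], for example to differentiate the estimator with respect to its weights [6].

Let $n$ be the number of samples and $p$ the number of variables. For continuous data and $n\ge p$, the sample covariance matrix has a density, and the assumption holds almost surely by a theorem of Drusvyatskiy and Lewis [7]. For $n<p$, every possible sample covariance matrix lies in a set of measure zero, so that theorem gives no information. This is the regime that motivates the model. We show that degeneracy can then have positive probability, and that a simple inequality between the weights excludes it.

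### 1.1 Contributions

We allow a penalty $\mu_i$ on each diagonal entry. All weights are fixed independently of the data. Our results are as follows.

1. For every $n\ge1$ and $p\ge n+2$, we construct an $\mathrm{MTP}_2$ problem with $p-n$ penalized diagonal entries that has $\binom{p-n}{2}$ degenerate pairs on an open set of data. On these data, FPN as analyzed in [1] identifies none of the zeros, for an open set of starting points.

2. For every $n$ and every triple with $0<\lambda_{uv}^2<\mu_u\mu_v$, we construct a weighted graphical lasso in which $\{u,v\}$ is degenerate on an open set of data. For large $n$, we also obtain examples with uniform weights whenever $(\mu/\lambda-1)/2$ is the spectral radius of a connected graph with at least one edge.

3. We prove that $\{u,v\}$ is degenerate only on a null set of data if $\lambda_{uv}^2\ge\mu_u\mu_v$, or if $p\le n+1$. The examples show that neither condition can be relaxed. In particular, the assumption of [1] holds almost surely at every sample size, whenever the data have a density and the minimizer exists.

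**Notation:** We write $[p]=\{1,\dots,p\}$, $e_i$ for the coordinate vectors, and $\mathbf 1$ for the all-ones vector. The positive definite cone is $\mathbb S^p_{++}$, the smallest eigenvalue of $X$ is $\sigma_{\min}(X)$, and $\oplus$ is the direct sum. For an index set $R$, $W_R$ is a principal submatrix of the symmetric matrix $W$, while $Y_R$ consists of the corresponding rows of the data matrix $Y$. A set is *null* if its Lebesgue measure is zero.

## 2 Problem Formulation and Related Work

We state the two estimation problems and recall FPN, and then discuss earlier results.

### 2.1 Problem formulation

Let the columns of $Y\in\mathbb R^{p\times n}$ be the observations divided by $\sqrt n$, and let $y_i^\top$ be its $i$-th row. The sample covariance matrix is $S=YY^\top$. Fix weights $\lambda_{ij}=\lambda_{ji}\ge0$ for $i\neq j$, weights $\mu_i\ge0$, and a symmetric set $\mathcal E$ of off-diagonal pairs. Consider

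$$
\begin{array}{ll}
\underset{X\in\mathcal K}{\text{minimize}} & -\log\det X+\operatorname{tr}(XS)+\sum_i\mu_iX_{ii}+\sum_{i\ne j}\lambda_{ij}|X_{ij}|\\[2pt]
\text{subject to} & X_{ij}=0\quad\text{for all }(i,j)\in\mathcal E.
\end{array}\tag{1}
$$

In the *$\mathrm{MTP}_2$ problem*, $\mathcal K=\mathcal M^p:=\{X\in\mathbb S^p_{++}:X_{ij}\le0\text{ for }i\ne j\}$. The problem of [1] is the case $\mu=0$, and a diagonal penalty amounts to adding a ridge to $S$. In the *graphical lasso*, $\mathcal K=\mathbb S^p_{++}$. In both cases the minimizer $X^\star$ is unique if it exists.

Following Lauritzen and Zwiernik [8], we describe both penalties by intervals. Put $J_{ij}=\mathbb R$ on $\mathcal E$. Off $\mathcal E$, put $J_{ij}=[-\lambda_{ij},\infty)$ for the $\mathrm{MTP}_2$ problem and $J_{ij}=[-\lambda_{ij},\lambda_{ij}]$ for the graphical lasso. By the subgradient condition, a feasible $X$ is the minimizer if and only if $W=X^{-1}-S$ satisfies, for all $i\neq j$,

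$$
W_{ii}=\mu_i,\qquad W_{ij}=\lambda_{ij}\operatorname{sign}(X_{ij})\ \text{ if }X_{ij}\ne0,\qquad W_{ij}\in J_{ij}\ \text{ if }X_{ij}=0.\tag{2}
$$

**Definition 2.1.** A pair $\{u,v\}$ with $u\ne v$ is *degenerate* at $Y$ if $X^\star$ exists, $X^\star_{uv}=0$, and $[(X^\star)^{-1}-S]_{uv}$ is an endpoint of $J_{uv}$. If $J_{uv}=\{0\}$, we count $0$ as an endpoint.

For the $\mathrm{MTP}_2$ problem, the objective equals

$$
f(X)=-\log\det X+\operatorname{tr}(XT),\qquad T=S+\operatorname{diag}(\mu)-\Lambda,
$$

where $\Lambda$ has off-diagonal entries $\lambda_{ij}$ and zero diagonal. Thus $[\nabla f(X)]_{ij}=-\lambda_{ij}-W_{ij}$ for $i\ne j$, and [1, Assumption 4.3] says exactly that no pair is degenerate.

FPN has parameters $\alpha,\beta\in(0,1)$ and $\delta>0$. It also uses a lower bound $m>0$ on the eigenvalues of the matrices in a level set containing $X_0$, so that $m\le\sigma_{\min}(X_0)$. Let $\mathcal T(X,\epsilon)=\{(i,j):-\epsilon\le X_{ij}\le0,\ [\nabla f(X)]_{ij}<0\}$. The *restricted* set at iteration $k$ is $\mathcal I_k=\mathcal T(X_k,\epsilon_k)\cup\mathcal E$, where

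$$
\epsilon_k=\min\Big\{\delta,\ 2(1-\alpha)m^2\min_{(i,j)\in\mathcal T(X_k,\delta)\setminus\mathcal E}\big|[\nabla f(X_k)]_{ij}\big|\Big\}\tag{3}
$$

and an empty minimum is $+\infty$. Restricted entries are set to zero. The other, *free*, entries move along $-X_kG_kX_k$ and are projected onto the sign constraints, where $G_k$ is the gradient with its restricted entries replaced by zero. The step $\gamma_k\in\{1,\beta,\beta^2,\dots\}$ is found by backtracking. If $\mathcal I_k=\varnothing$ and the projection is inactive, this is a damped Newton step with the usual Armijo test.

### 2.2 Related work

Strict complementarity is generic for semidefinite programs [9] and for conic programs [10]. The result closest to ours is [7, Corollary 3.5]: for any proper convex function and almost every linear perturbation, a minimizer is nondegenerate. In Problem (1) the perturbation is $S$, which settles the case $n\ge p$. For the lasso, Tibshirani [11] proves a comparable statement for almost every response vector, and the response also enters linearly. Our data enter through $YY^\top$ and may have far fewer degrees of freedom than $X$.

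Special objectives need not behave generically. De Carli Silva and Tunçel [12] show that strict complementarity for the MaxCut relaxation fails with positive probability within a certain family of rank-one objectives. Their family lies on the boundary of a normal cone, whereas our examples occupy open sets of data matrices. The role of strict complementarity in finite identification is quantified in [13].

Work on Gaussian graphical models with singular $S$ has concentrated on the existence of the estimator [14, 15, 16]. It rests on the link with positive definite completion [17, 18], which we also use. Blekherman and Sinn [15] showed that the estimator can exist almost surely even though the entries of $S$ that it uses satisfy polynomial relations. Genericity in $Y$ therefore cannot be reduced to genericity in those entries. To our knowledge, neither an almost sure guarantee for all $n<p$ nor an open set of degenerate data was known for Problem (1). The matrix behind our example with uniform weights comes from the construction of equiangular lines in [19, 20].

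## 3 Proposed Counterexamples

In this section we construct nonempty open sets of data on which a pair is degenerate. Every such set has positive probability under every nonsingular Gaussian model.

### 3.1 A zero that does not depend on the data

A perturbation of rank $n$ can be used up entirely in filling a kernel of dimension $n$. Some entries of the inverse then do not depend on it.

**Proposition 3.1.** *Let $F\in\mathbb R^{r\times(r-n)}$ have full column rank, and let two of its columns be nonzero multiples of $e_u$ and $e_v$. The matrices $Y\in\mathbb R^{r\times n}$ for which $[F,Y]$ is invertible form an open dense set. On this set, $\Sigma=FF^\top+YY^\top$ is positive definite and $[\Sigma^{-1}]_{uv}=0$.*

The proof is in Appendix A.1. To obtain counterexamples, we make $FF^\top$ a block of the matrix $W$ in (2).

### 3.2 Failure of support identification under total positivity

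**Theorem 3.2.** *Let $n\ge1$ and $p\ge n+2$. Consider the $\mathrm{MTP}_2$ problem with $\Lambda=0$, $\mathcal E=\varnothing$, $\mu_1=\dots=\mu_n=0$, and arbitrary $\mu_{n+1},\dots,\mu_p>0$. On a nonempty open set of $Y$, the minimizer $X^\star$ is irreducible, $\nabla f(X^\star)=0$, and every pair in $\{n+1,\dots,p\}$ is degenerate.*

The proof is in Appendix A.2. The ridge may be arbitrarily small. The failure probability can also be made close to one: take $K$ copies of the instance, put all pairs between different copies in $\mathcal E$, and use independent standard Gaussian observations. The copies decouple, so no pair is degenerate with probability at most $(1-q)^K$, for some $q>0$ independent of $K$.

On these data the conclusion of the identification theorem fails together with its assumption.

**Theorem 3.3.** *Suppose that the $\mathrm{MTP}_2$ problem with $\mathcal E=\varnothing$ has an irreducible minimizer with $\nabla f(X^\star)=0$. There is a nonempty open set of starting points $X_0\in\mathcal M^p$ with the following property. For all $\alpha,\beta\in(0,1)$, $\delta>0$ and $0<m\le\sigma_{\min}(X_0)$, FPN with threshold (3) converges to $X^\star$, but for every $k$ the set $\mathcal I_k$ is empty and $X_k$ has no zero entry.*

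The proof is in Appendix A.3. For the data of Theorem 3.2, the graph of $X^\star$ has fewer than $np$ edges, while the graph of every iterate is complete.

*Remark 3.4.* The matrix $T$ in Theorem 3.2 is positive definite. For small weights $\Lambda'$, the matrix $T+\Lambda'$ is therefore the sample covariance matrix of some $p$ observations. With these observations, weights $\Lambda'$ and $\mu=0$, the objective $f$ is unchanged. So the identification theorem cannot be extended to *all* data, even in the exact formulation of [1].

### 3.3 Counterexamples with a positive weight on the degenerate pair

Theorem 3.2 covers every triple with $0=\lambda_{uv}<\mu_u\mu_v$. For positive weights there is a further obstacle, since (2) requires $X_{ij}$ and $W_{ij}$ to have the same sign. We correct the signs by attaching new variables to pairs other than $\{u,v\}$. This preserves the zero given by Proposition 3.1.

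**Theorem 3.5.** *Let $n\ge1$ and $0<\lambda_{uv}^2<\mu_u\mu_v$. One can choose $p$ and the remaining weights so that, in the graphical lasso with $\mathcal E=\varnothing$, the pair $\{u,v\}$ is degenerate on a nonempty open set of $Y$.*

The proof, in Appendix A.4, uses unequal weights, some of them zero. The next theorem shows that degeneracy also occurs with one positive weight off the diagonal and one on it.

**Theorem 3.6.** *Let $\rho$ be the spectral radius of a connected graph with at least one edge, and let $\lambda>0$. For every sufficiently large $n$ there is a $p$ such that the graphical lasso with*

$$
\lambda_{ij}\equiv\lambda,\qquad\mu_i\equiv(1+2\rho)\lambda,\qquad\mathcal E=\varnothing
$$

*has a degenerate pair on a nonempty open set of $Y$.*

The proof is in Appendix A.5. A single edge gives $\mu=3\lambda$, which is the graphical lasso of [4, 5] applied to $S+2\lambda I$.

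## 4 Almost Sure Analysis

All the examples above have $\lambda_{uv}^2<\mu_u\mu_v$ and $p\ge n+2$. Both features are necessary.

**Theorem 4.1.** *Consider either version of Problem (1), with any $n\ge1$, any weights and any $\mathcal E$. If*

$$
\lambda_{uv}^2\ge\mu_u\mu_v\qquad\text{or}\qquad p\le n+1,
$$

*then the set of $Y\in\mathbb R^{p\times n}$ at which $\{u,v\}$ is degenerate is null.*

Together with Theorems 3.2 and 3.5, this gives an exact criterion. For each $n$, a triple $(\lambda_{uv},\mu_u,\mu_v)$ makes degeneracy of $\{u,v\}$ a null event in every instance of Problem (1) if and only if $\lambda_{uv}^2\ge\mu_u\mu_v$.

The proof is in Appendix A.6. Degeneracy on a set of positive measure would force one entry of a maximum determinant completion to satisfy an analytic identity in $Y$. This identity persists on a whole connected component of the set where the completion exists, even after the completion stops solving Problem (1). An inertia argument shows that the component contains data at which the identity is false.

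**Corollary 4.2.** *Suppose that $Y$ has a density. Almost surely on the event that the minimizer exists, the following hold.*

*(a) In the $\mathrm{MTP}_2$ problem with $\mu=0$, [1, Assumption 4.3] is satisfied. Hence, if $\delta$ is smaller than the modulus of every nonzero entry of $X^\star$, every run of FPN that converges to $X^\star$ has free set $\operatorname{supp}(X^\star)$ after finitely many iterations.*

*(b) The graphical lasso with $\lambda_{ij}\equiv\lambda$ and $\mu_i\equiv\mu\in[0,\lambda]$ has no degenerate pair.*

*(c) The maximum likelihood precision matrix of a Gaussian graphical model is nonzero on every edge of the graph.*

The proof is in Appendix A.7. Part (b) includes the unpenalized diagonal, $\mu=0$, and the full $\ell_1$ penalty, $\mu=\lambda$. The latter lies exactly on the threshold, and it is the case in which [6] states its nondegeneracy assumption.

Above the threshold, a *uniform* ridge causes degeneracy only at exceptional values.

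**Proposition 4.3.** *In either version of Problem (1), fix $n$, $p$, $\Lambda$ and $\mathcal E$, and let $\mu_i\equiv\mu>0$.*

*(a) For each $Y$ with $|S_{ij}|\ne\lambda_{ij}$ at all off-diagonal pairs outside $\mathcal E$, only finitely many $\mu$ give a degenerate pair.*

*(b) Only finitely many $\mu$ give a degenerate pair on a set of $Y$ of positive measure.*

The proof is in Appendix A.8. Part (a) needs no density, so it also applies to discrete data.

Call a ratio $\mu/\lambda$ *exceptional* if, for some $n$ and $p$, the graphical lasso with these uniform weights is degenerate on a set of positive measure. By Theorem 4.1 and Proposition 4.3, the exceptional ratios form a countable set that avoids $[0,1]$. By Theorem 3.6 for complete graphs, they include $3,5,7,\dots$. Shearer [21] proved that every real number at least $\sqrt{2+\sqrt5}$ is a limit of spectral radii of graphs. The exceptional ratios are therefore dense in $[1+2\sqrt{2+\sqrt5},\infty)$.

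## 5 Conclusions and Discussions

For fixed weights and data with a density, the strict complementarity assumption of [1] holds almost surely whenever the estimator exists, however small the sample. The exceptional null set cannot be dropped from the identification theorem. Once two diagonal entries are penalized, the exceptional set can have interior, and FPN can fail to identify any zero on it. Across the two problems considered, the dividing line is $\lambda_{uv}^2=\mu_u\mu_v$.

Our results have three limitations. First, the examples with $\lambda_{uv}>0$ are graphical lasso instances. For the $\mathrm{MTP}_2$ problem alone, we have not decided the range $0<\lambda_{uv}^2<\mu_u\mu_v$. Second, the weights and $\mathcal E$ must be fixed or come from an independent sample. The experiments in [1] compute weights from the same data and replace (3) by a constant, and we analyze neither choice. Third, Theorem 4.1 is qualitative. It gives no lower bound on the multipliers, and thus no bound on the number of iterations before identification.

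## Appendix A: Proofs

Replacing $y_i$, $\lambda_{ij}$ and $\mu_i$ by $d_iy_i$, $d_id_j\lambda_{ij}$ and $d_i^2\mu_i$, with $D=\operatorname{diag}(d)\succ0$, replaces $X^\star$ by $D^{-1}X^\star D^{-1}$ and $W$ by $DWD$. Such a rescaling preserves degeneracy, and we use it to normalize weights.

### A.1 Proof of Proposition 3.1

The determinant of $M=[F,Y]$ is a polynomial in $Y$. It is not identically zero, since the columns of $F$ extend to a basis. If $M$ is invertible, then $\Sigma=MM^\top\succ0$ and $M^\top\Sigma^{-1}M=I$. Distinct columns of $M$ are therefore orthogonal with respect to $\Sigma^{-1}$, and in particular $e_u^\top\Sigma^{-1}e_v=0$. ∎

### A.2 Proof of Theorem 3.2

We use a block inversion formula. Partition $[p]$ into a *core* $R$ and a set $L$ of *leaves*. Given $\Sigma_R\succ0$, vectors $b_\ell$ supported on $R$, and numbers $s_\ell>0$, put

$$
X=(\Sigma_R^{-1}\oplus0)+\sum_{\ell\in L}s_\ell^{-1}(e_\ell-b_\ell)(e_\ell-b_\ell)^\top.\tag{4}
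$$

This is the precision matrix of a Gaussian vector $Z$ with $Z_R\sim\mathcal N(0,\Sigma_R)$ and $Z_\ell=b_\ell^\top Z_R+\xi_\ell$, where the $\xi_\ell\sim\mathcal N(0,s_\ell)$ are independent of each other and of $Z_R$. Hence $X\succ0$ and

$$
[X^{-1}]_R=\Sigma_R,\qquad[X^{-1}]_{R,\ell}=\Sigma_Rb_\ell,\qquad[X^{-1}]_{\ell\ell'}=b_\ell^\top\Sigma_Rb_{\ell'}+s_\ell1_{\{\ell=\ell'\}}.\tag{5}
$$

Take $R=[n]$. For invertible $Y_R$, let $\Sigma_R=Y_RY_R^\top$, $b_\ell=Y_R^{-\top}y_\ell$ and $s_\ell=\mu_\ell$. Then (5) gives $X^{-1}=S+\operatorname{diag}(\mu)$, so $\nabla f(X)=0$. By (4), for distinct $i,j\in R$ and distinct leaves $\ell,\ell'$,

$$
X_{\ell\ell'}=0,\qquad X_{i\ell}=-\frac{[b_\ell]_i}{\mu_\ell},\qquad X_{ij}=[\Sigma_R^{-1}]_{ij}+\sum_{\ell}\frac{[b_\ell]_i[b_\ell]_j}{\mu_\ell}.
$$

Choose $Y_R$ with $\Sigma_R^{-1}=(n+1)I-\mathbf 1\mathbf 1^\top$. Choose $y_\ell=\varepsilon Y_R^\top\mathbf 1$, where $\varepsilon>0$ and $\varepsilon^2\sum_\ell\mu_\ell^{-1}<1$. Then all the entries $X_{i\ell}$ and $X_{ij}$ are strictly negative, and they remain so near this $Y$.

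On that neighborhood, $X$ is an irreducible M-matrix with zero gradient, so it is the minimizer. For every pair of leaves, $X_{\ell\ell'}=0$, and $W_{\ell\ell'}=0$ is the endpoint of $J_{\ell\ell'}=[0,\infty)$. ∎

### A.3 Proof of Theorem 3.3

Let $\nu=\sigma_{\min}(X^\star)$. By the Perron–Frobenius theorem, applied to $cI-X^\star$ for large $c$, this eigenvalue has a unit eigenvector $z$ with positive entries. Put $B=(X^\star)^{1/2}$ and $X(E)=B(I-E)B$ for symmetric $E\prec I$. Since $T=B^{-2}$, at $X=X(E)$ we have

$$
\nabla f(X)=-B^{-1}E(I-E)^{-1}B^{-1},\qquad X-\gamma X\nabla f(X)X=X\big(h_\gamma(E)\big),\tag{6}
$$

where $h_\gamma(s)=(1-\gamma)s+\gamma s^2$.

*An invariant set.* For $\eta\in(0,1)$, let $\mathcal F_\eta$ consist of the symmetric matrices $E$ such that:

- the largest eigenvalue $\theta$ lies in $(0,4/5)$ and has a unit eigenvector $q$ with $\|q-z\|<\eta$;
- the other $p-1$ eigenvalues have modulus less than $\eta\theta$.

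This set is open. If $\gamma\in(0,1]$ and $|s|<\eta\theta$, then $|h_\gamma(s)|<\eta h_\gamma(\theta)$ and $0<h_\gamma(\theta)<\theta$. Thus $h_\gamma$ maps $\mathcal F_\eta$ into itself.

For $E\in\mathcal F_\eta$, both $\theta^{-1}E$ and $\theta^{-1}(1-\theta)E(I-E)^{-1}$ are within $\eta$ of $qq^\top$ in operator norm. They are therefore within $3\eta$ of $zz^\top$. Since $Bz=\sqrt\nu\,z$, we can fix $\eta$ so small that, for all $E\in\mathcal F_\eta$ and all $i,j$,

$$
[X^\star-X(E)]_{ij}\ge0.95\,\theta\nu z_iz_j,\qquad\big|[\nabla f(X(E))]_{ij}\big|\le\frac{1.05\,\theta}{1-\theta}\,\frac{z_iz_j}{\nu}\le5.25\,\frac{\theta z_iz_j}{\nu}.\tag{7}
$$

As $X^\star_{ij}\le0$ for $i\ne j$, every such $X(E)$ is positive definite with strictly negative off-diagonal entries.

Our starting points are the matrices $X(E)$ with $E\in\mathcal F_\eta$ and $\sigma_{\min}(X(E))<0.3\nu$. They form an open set. It contains $X(\tfrac34zz^\top)$, whose smallest eigenvalue is $\nu/4$. For these starting points, $m<0.3\nu$.

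*No entry is ever restricted.* Suppose that $X_k=X(E_k)$ with $E_k\in\mathcal F_\eta$, and let $\theta_k$ be the largest eigenvalue of $E_k$. If $(i,j)\in\mathcal I_k$, then $i\neq j$, and $(i,j)\in\mathcal T(X_k,\delta)$ because $\epsilon_k\le\delta$. By (3) and (7),

$$
0.95\,\theta_k\nu z_iz_j\le|[X_k]_{ij}|\le\epsilon_k\le2m^2\big|[\nabla f(X_k)]_{ij}\big|\le0.945\,\theta_k\nu z_iz_j,
$$

which is impossible. Hence $\mathcal I_k=\varnothing$. By (6), every trial point lies in $X(\mathcal F_\eta)$, where the projection has no effect.

*Convergence.* Every point of $X(\mathcal F_\eta)$ lies between $\frac15X^\star$ and $\frac95X^\star$. The Hessians $X^{-1}\otimes X^{-1}$ at any two such points thus agree up to a factor $81$ in the semidefinite order. By Taylor's theorem, the Armijo test accepts every $\gamma\le2(1-\alpha)/81$. So the line search stops with $\gamma_k\ge2\beta(1-\alpha)/81$, and $E_{k+1}=h_{\gamma_k}(E_k)\in\mathcal F_\eta$. This completes the induction. Finally, $\theta_{k+1}\le(1-\gamma_k/5)\theta_k$, so $E_k\to0$. ∎

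### A.4 Proof of Theorem 3.5

We first describe a construction that also serves for Theorem 3.6. Fix a core $R\ni u,v$ and a matrix $F$ as in Proposition 3.1, with rows indexed by $R$. For each leaf $\ell$, fix a pair $N_\ell\subset R$ other than $\{u,v\}$, a vector $w_\ell\in\mathbb R^{N_\ell}$, and a weight $\mu_\ell$.

Given $Y$, put $\Sigma_R=FF^\top+Y_RY_R^\top$. Let $b_\ell$ be supported on $N_\ell$, with

$$
[b_\ell]_{N_\ell}=\Sigma_{N_\ell}^{-1}(w_\ell+Y_{N_\ell}y_\ell),\qquad s_\ell=\mu_\ell+\|y_\ell\|^2-b_\ell^\top\Sigma_Rb_\ell.\tag{8}
$$

When $[F,Y_R]$ is invertible and all $s_\ell>0$, define $X$ by (4) and put $W=X^{-1}-S$. By (5),

$$
W_R=FF^\top,\qquad W_{N_\ell,\ell}=w_\ell,\qquad W_{\ell\ell}=\mu_\ell.\tag{9}
$$

Call a pair *prescribed* if it lies in $R$ or joins a leaf $\ell$ to $N_\ell$. By (9), the diagonal of $W$ and its prescribed entries do not depend on $Y$.

**Lemma A.1.** *Consider a graphical lasso with $\mathcal E=\varnothing$, with $\mu_i=W_{ii}$ for all $i$, and with $\lambda_{ij}=|W_{ij}|$ on prescribed pairs. Suppose that at some $Y$:*

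*(i) $[F,Y_R]$ is invertible and all $s_\ell>0$;*

*(ii) $W_{ij}X_{ij}>0$ for every prescribed pair other than $\{u,v\}$ with $W_{ij}\ne0$;*

*(iii) $|W_{ij}|<\lambda_{ij}$ for every pair that is not prescribed.*

*Then $\{u,v\}$ is degenerate on a neighborhood of $Y$.*

*Proof.* By continuity, (i)–(iii) hold on a neighborhood of $Y$. There, (4) shows that $X$ vanishes on all pairs that are not prescribed. No $b_\ell$ is nonzero at both $u$ and $v$, so $X_{uv}=[\Sigma_R^{-1}]_{uv}=0$ by Proposition 3.1. A prescribed pair with $W_{ij}=\lambda_{ij}=0$ satisfies (2) whatever the value of $X_{ij}$. Thus (2) holds at every pair, and $X$ is the minimizer. Since $|W_{uv}|=\lambda_{uv}$, the pair $\{u,v\}$ is degenerate. ∎

*Proof of Theorem 3.5.* After rescaling, $\mu_u=\mu_v=1$ and $\lambda_{uv}=c^2$ with $c\in(0,1)$. Let $R=\{u,v,a\}\cup C$ with $|C|=n$, and let

$$
F=\big[\,ce_u+ce_v+e_a,\ \ \sqrt{1-c^2}\,e_u,\ \ \sqrt{1-c^2}\,e_v\,\big].
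$$

The nonzero entries of $W_R=FF^\top$ are $W_{uu}=W_{vv}=W_{aa}=1$, $W_{uv}=c^2$ and $W_{ua}=W_{va}=c$. Attach $K$ leaves to $\{u,a\}$ and $K$ leaves to $\{v,a\}$, all with $w_\ell=0$ and $\mu_\ell=1$.

Take $Y_C=I_n$, and let every other row of $Y$ be $e_1^\top$. Then $[F,Y_R]$ is block triangular and invertible. For each leaf,

$$
\Sigma_{N_\ell}=\begin{pmatrix}2&1+c\\1+c&2\end{pmatrix},\qquad[b_\ell]_{N_\ell}=\frac{\mathbf 1}{3+c},\qquad s_\ell=s:=2-\frac{2}{3+c}>0.
$$

This gives (i). For $i\in\{u,v\}$ we have $X_{ia}=[\Sigma_R^{-1}]_{ia}+K/\big(s(3+c)^2\big)$, which is positive for large $K$. This gives (ii). Finally, choose the weights of the pairs that are not prescribed large enough for (iii), and apply Lemma A.1. ∎

### A.5 Proof of Theorem 3.6

Rescale so that $\lambda=1$, and put $\mu=1+2\rho$. Let $\Gamma$ be the given graph.

*The core.* Let $A$ be the adjacency matrix of $n+1$ disjoint copies of $\Gamma$ together with two isolated vertices $u,v$. Let $R$ be the vertex set, so that $r=|R|=(n+1)|\Gamma|+2$.

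By the Perron–Frobenius theorem, $\rho I-A\succeq0$, and its kernel is spanned by the $n+1$ Perron vectors of the copies. Factoring block by block gives $2(\rho I-A)=F_0F_0^\top$, where $F_0$ has $r-n-1$ independent columns. Two of them are $\sqrt{2\rho}\,e_u$ and $\sqrt{2\rho}\,e_v$. The vector $\mathbf 1$ is not orthogonal to the Perron vectors, so it is outside the column space of $F_0$. Hence $F=[F_0,\mathbf 1]$ satisfies the hypothesis of Proposition 3.1. The matrix

$$
W_R=FF^\top=\mathbf 1\mathbf 1^\top+2(\rho I-A)
$$

has diagonal entries $\mu$ and off-diagonal entries $\pm1$. Up to scaling, it is the Gram matrix of equiangular lines used in [19, 20].

*Data on the core.* For large $n$ there are unit vectors $q_i\in\mathbb R^n$, $i\in R$, with $|q_i^\top q_j|\le1/4$ for $i\ne j$. Indeed, by Hoeffding's inequality, independent normalized sign vectors violate this with probability at most $r^2e^{-n/32}$, which is less than one for large $n$. Put $y_i=2q_i$.

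For a pair $P=\{i,j\}\subset R$ other than $\{u,v\}$, with $i<j$, write $\zeta=W_{ij}\in\{\pm1\}$. Let $g_P$ be the minimum norm solution of $Y_Pg=(1,\zeta)^\top$, namely

$$
g_P=\frac{q_i+\zeta q_j}{2(1+\zeta q_i^\top q_j)}.
$$

Then $\|g_P\|^2\le2/3$, and $|y_t^\top g_P|\le2/3$ for $t\in R\setminus P$. Since $Y_P$ has rank two, $g_P$ depends continuously on $Y_R$. By Proposition 3.1, we may perturb $Y_R$ so that $[F,Y_R]$ is invertible while, for all such $P$,

$$
\|g_P\|<1,\qquad|y_t^\top g_P|<1\quad(t\in R\setminus P).\tag{10}
$$

*The leaves.* Attach $K$ leaves to each such $P$, with $w_\ell=-(1,\zeta)^\top$ and $\mu_\ell=\mu$. All prescribed entries of $W$ are now $\pm1$, and all diagonal entries are $\mu$. For $\varepsilon>0$, let $y_\ell$ be the minimum norm solution of

$$
Y_Py_\ell=(I+\varepsilon\Sigma_P)(1,\zeta)^\top.
$$

Then (8) gives $b_\ell=\varepsilon(e_i+\zeta e_j)$. Let $t\in R\setminus P$, and let $\ell'\ne\ell$ be a leaf attached to a pair $P'$, possibly equal to $P$. As $\varepsilon\to0$, equations (5) and (8) give

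$$
s_\ell\to\mu+\|g_P\|^2,\qquad W_{t\ell}\to-y_t^\top g_P,\qquad W_{\ell\ell'}\to-g_P^\top g_{P'}.
$$

These quantities depend on $\varepsilon$, $t$, $P$ and $P'$, but not on $K$. By (10), one small $\varepsilon$ gives conditions (i) and (iii) of Lemma A.1 for every $K$.

It remains to check (ii). The entries $X_{i\ell}=-\varepsilon/s_\ell$ and $X_{j\ell}=-\zeta\varepsilon/s_\ell$ have the signs of $w_\ell$. Only the leaves attached to $P$ contribute to $X_{ij}$, so

$$
X_{ij}=[\Sigma_R^{-1}]_{ij}+K\zeta\varepsilon^2/s_\ell.
$$

For large $K$ this has the sign $\zeta=W_{ij}$ for every $P$. Lemma A.1 completes the proof. ∎

### A.6 Proof of Theorem 4.1

We need two lemmas. For a graph $G$ on $[p]$, a *$G$-partial matrix* specifies the diagonal entries of a symmetric matrix and its entries on the edges of $G$.

**Lemma A.2.** *The $G$-partial matrices that have a positive definite completion form an open set. Each has exactly one positive definite completion whose inverse vanishes on the non-edges of $G$. This completion is a real analytic function of the specified entries.*

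*Proof.* Openness is immediate. The second statement is the classical completion theorem [17, 18]. The vanishing conditions say that the gradient of $\log\det$ with respect to the unspecified entries is zero. The corresponding Hessian is negative definite, so the analytic implicit function theorem gives the last statement. ∎

For a symmetric matrix $W$, define $\mathcal D_W=\{Y\in\mathbb R^{p\times n}:W+YY^\top\succ0\}$.

**Lemma A.3.** *For any $Y,Y'\in\mathcal D_W$, there is an orthogonal $Q\in\mathbb R^{n\times n}$ such that a path in $\mathcal D_W$ joins $Y$ to $Y'Q$.*

*Proof.* For small $\varepsilon>0$, both points lie in $\mathcal D_{W-\varepsilon I}\subset\mathcal D_W$, so we may assume that $W$ is nonsingular. A congruence of $W$ acts on $Y$ from the left and commutes with right multiplication by $Q$. We may therefore assume that $W=I_{p-d}\oplus(-I_d)$.

Let $U$ consist of the first $p-d$ rows of $Y$ and $V$ of the last $d$ rows. Taking a Schur complement, $Y\in\mathcal D_W$ if and only if

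$$
V(I+U^\top U)^{-1}V^\top\succ I_d.
$$

This condition is preserved as we scale $U$ down to zero. It then reads $VV^\top\succ I_d$. Hence $d\le n$ and $V=P[I_d,0]Q_1$, with $P\succ I_d$ and $Q_1$ orthogonal. Moving $P$ linearly to $2I_d$ also preserves the condition.

Thus $Y$ is joined to $Y_\circ Q_1$, where $Y_\circ$ has the blocks $0$ and $[2I_d,0]$. If $d=0$, this holds with $Y_\circ=0$. In the same way $Y'$ is joined to some $Y_\circ Q_2$. Since $\mathcal D_W$ is invariant under right multiplication by orthogonal matrices, $Q=Q_2^\top Q_1$ has the required property. ∎

*Proof of Theorem 4.1.*

**Step 1: reduction to an analytic identity.** Suppose that $\{u,v\}$ is degenerate at $Y$, and let $G$ be the graph of $X^\star$. Then $\{u,v\}$ is a non-edge of $G$. By (2), the matrix $(X^\star)^{-1}-S$ has entries $\omega_{ij}\in\{\pm\lambda_{ij}\}$ on the edges of $G$ and an entry $\omega\in\{\pm\lambda_{uv}\}$ at $\{u,v\}$. There are finitely many *patterns* $(G,(\omega_{ij}),\omega)$, so it suffices to treat one. Define

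$$
\mathcal A=\{W=W^\top:\ W_{ii}=\mu_i\text{ for all }i,\ W_{ij}=\omega_{ij}\text{ on the edges of }G\},\qquad\mathcal D=\bigcup_{W\in\mathcal A}\mathcal D_W.
$$

The set $\mathcal D$ is open. By Lemma A.2, each $Y\in\mathcal D$ determines a unique $\widehat W(Y)\in\mathcal A$ such that $\widehat\Sigma(Y)=\widehat W(Y)+YY^\top$ is positive definite and its inverse vanishes on the non-edges of $G$. The map $\widehat W$ is analytic. Every degenerate $Y$ with our pattern lies in $\mathcal D$ and satisfies $\widehat W_{uv}(Y)=\omega$.

Let $\mathcal Z$ be the union of the connected components of $\mathcal D$ on which $\widehat W_{uv}\equiv\omega$. On each of the countably many other components, the solutions of $\widehat W_{uv}=\omega$ form a null set, by analyticity. It is therefore enough to prove that $\mathcal Z$ is empty. Suppose that $Y_0\in\mathcal Z$.

**Step 2: the identity spreads.** Right multiplication by an orthogonal matrix is a homeomorphism of $\mathcal D$ that preserves $\widehat W$, so it preserves $\mathcal Z$. By Lemma A.3, if $W\in\mathcal A$ and $Y_0\in\mathcal D_W$, then $\mathcal D_W\subset\mathcal Z$. We apply this to

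$$
W=\widehat W(Y_0)+t(e_ue_v^\top+e_ve_u^\top).
$$

This matrix lies in $\mathcal A$ because $\{u,v\}$ is a non-edge. For all sufficiently small $t\ne0$, of either sign, we have $Y_0\in\mathcal D_W$ and $\omega+t\ne0$. For such $t$,

$$
W_{uv}=\omega+t,\qquad\text{but}\qquad\widehat W_{uv}(Y)=\omega\quad\text{for every }Y\in\mathcal D_W.\tag{11}
$$

Moreover, $W$ is positive definite on $\ker Y_0^\top$, a subspace of dimension at least $p-n$. In each of the two remaining steps we find a point of $\mathcal D_W$ that contradicts (11).

**Step 3: the case $\mu_u\mu_v=0$ or $p\le n+1$.** If $\mu_u\mu_v=0$, label the pair so that $\mu_u=0$. Order the indices so that $u$ comes first. For $\tau>0$, write

$$
W=\begin{pmatrix}\mu_u&w^\top\\w&W'\end{pmatrix},\qquad g=\begin{pmatrix}\tau\\-w/\tau\end{pmatrix},\qquad M=W'+\frac{ww^\top}{\tau^2}.
$$

Then $W+gg^\top=(\mu_u+\tau^2)\oplus M$. We claim that, for small $\tau$, the matrix $M$ of order $p-1$ has at most $n-1$ nonpositive eigenvalues.

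- If $\mu_u=0$, then $0\oplus M\succeq W-\tau^2e_ue_u^\top$. For small $\tau$ the right side is positive definite on $\ker Y_0^\top$. Hence $M$ has at least $p-n$ positive eigenvalues, which gives the claim.
- If $p\le n+1$, we use $w_v=\omega+t\ne0$. For small $\tau$ the matrix $M$ has a positive eigenvalue, so it has at most $p-2\le n-1$ nonpositive ones.

By the claim, there is a $V\in\mathbb R^{(p-1)\times(n-1)}$ with $M+VV^\top\succ0$. Put

$$
Y=\begin{pmatrix}\tau&0\\-w/\tau&V\end{pmatrix},\qquad\text{so that}\qquad W+YY^\top=(\mu_u+\tau^2)\oplus(M+VV^\top)\succ0.
$$

Thus $Y\in\mathcal D_W$. The matrix $\widehat\Sigma(Y)$ agrees with $W+YY^\top$ on the edges of $G$, so it vanishes on every edge at $u$. Changing the sign of its $u$-th row and column gives a positive definite completion of the same partial matrix, whose inverse has the same zeros. By uniqueness, $\widehat\Sigma_{uv}(Y)=0=[W+YY^\top]_{uv}$. Therefore $\widehat W_{uv}(Y)=W_{uv}$, contradicting (11).

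**Step 4: the case $\lambda_{uv}^2\ge\mu_u\mu_v>0$.** Since $\omega^2=\lambda_{uv}^2$, the equation $\mu_u+2\omega\xi+\mu_v\xi^2=0$ has a real root $\xi$, and $\xi\ne0$. Put $x=e_u+\xi e_v$, and choose the sign of $t$ so that $x^\top Wx=2t\xi>0$.

The form $W$ has positive index at least $p-n$. Its restriction to the $W$-orthogonal complement of $x$ has positive index one less than that of $W$. Hence $W$ is positive definite on some subspace $\mathcal V$ that contains $x$ and has dimension at least $p-n$.

Choose $Y_1\in\mathbb R^{p\times n}$ whose columns span the Euclidean complement $\mathcal V^\perp$. A Schur complement with respect to $\mathcal V\oplus\mathcal V^\perp$ shows that $Y=sY_1$ lies in $\mathcal D_W$ for large $s$. Since $Y^\top x=0$, equation (11) gives

$$
x^\top\widehat\Sigma(Y)x=x^\top\widehat W(Y)x=\mu_u+2\omega\xi+\mu_v\xi^2=0.
$$

This contradicts $\widehat\Sigma(Y)\succ0$. Hence $\mathcal Z$ is empty in all cases. ∎

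### A.7 Proof of Corollary 4.2

In (a) and (b), every pair satisfies $\lambda_{uv}^2\ge\mu_u\mu_v$, so Theorem 4.1 applies. For (c), apply it to the graphical lasso with all weights zero and with $\mathcal E$ the set of non-edges. An edge is then degenerate exactly when its entry of $X^\star$ vanishes.

For completeness, we recall the identification argument of [1, Theorem 4.4]. Let $X_k\to X^\star$. For large $k$, the entries of $X_k$ on $\operatorname{supp}(X^\star)$ exceed $\delta$ in modulus, so they are free and lie outside $\mathcal T(X_k,\delta)$. On the other pairs outside $\mathcal E$, the gradient entries converge to strictly negative limits. By (3), $\epsilon_k$ is then bounded away from zero for large $k$. The entries of $X_k$ on these pairs tend to zero, so all of them are eventually restricted. ∎

### A.8 Proof of Proposition 4.3

By (2) and the Tarski–Seidenberg theorem, the set $\mathcal B$ of points $(Y,\mu)$ with a degenerate pair is semialgebraic.

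(a) Fix $Y$, a pair $\{u,v\}$ outside $\mathcal E$, and a pattern as in Appendix A.6. The values of $\mu$ for which the partial matrix has a positive definite completion form an open half-line. On it, the completion $\widehat\Sigma(\mu)$ of Lemma A.2 is analytic.

After division by $\mu$, the partial matrix is within $O(1/\mu)$ of that of the identity. By Lemma A.2, $\widehat\Sigma(\mu)/\mu=I+E$ with $E=O(1/\mu)$. Since

$$
0=[(I+E)^{-1}]_{uv}=-E_{uv}+O(\mu^{-2}),
$$

we obtain $\widehat\Sigma_{uv}(\mu)\to0$ as $\mu\to\infty$.

Degeneracy requires $\widehat\Sigma_{uv}(\mu)=S_{uv}+\omega$, and the right side is nonzero by hypothesis. This analytic equation does not hold identically, so it has countably many solutions. The values of $\mu$ with $(Y,\mu)\in\mathcal B$ thus form a countable semialgebraic set, which is finite.

(b) The hypothesis of (a) holds for almost every $Y$. By Fubini's theorem, the slice $\{Y:(Y,\mu)\in\mathcal B\}$ is null for almost every $\mu$. A semialgebraic set has positive measure exactly when it has nonempty interior, and the values of $\mu$ whose slices have nonempty interior form a semialgebraic subset of $\mathbb R$. This subset is null, so it is finite. ∎
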